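\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\ba}{\boldsymbol{a}}

\begin{document}

\title{A Short Proof that the Multi-User Computation Offloading Game Is a Potential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile-edge cloud computing, each user either runs a task on its own device or offloads it over one of several shared wireless channels. For identical channels and an uncongested cloud, Chen, Jiao, Li, and Fu proved that the resulting game has an explicit potential function, and therefore has the finite improvement property and a Nash equilibrium. We give a shorter proof of their theorem in the same model. We first exclude improvement cycles by following a single user, the one who creates the highest channel load on the cycle. This argument needs no interference threshold, no potential function, and no calculation. We then verify the explicit potential by one identity that covers every kind of move. When received powers are positive integers and thresholds are non-negative integers, the identity also removes the quadratic term from the convergence bound for their distributed algorithm. Both arguments carry over to their wireless contention model.
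\end{abstract}

\section{Introduction}

A mobile device can save time and energy by sending a demanding task to a server at the edge of the radio network. How much it saves depends on the other devices, since users who transmit on the same channel slow each other down. One user's decision to offload may push a second user to another channel and a third back to local computing. It is natural to ask whether such selfish adjustments must come to an end.

Chen, Jiao, Li, and Fu \cite{CJLF} showed that they must. Their main structural result \cite[Theorem 2]{CJLF} says that the multi-user computation offloading game is a potential game with a specified quadratic potential $\Phi$. Consequently it has a Nash equilibrium and the finite improvement property. Their proof first inverts the rate formula to find an interference threshold for each user. It then examines the change in $\Phi$ for three kinds of move: between channels, into the cloud, and out of the cloud.

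The qualitative conclusions can also be reached through selfish load balancing, where the standard short argument shows that a sorted vector of loads decreases lexicographically \cite{FKKMS,EKM}. That route still needs thresholds, because local overheads must be converted into loads before they can be sorted.

Our starting point is that no such conversion is necessary. On an improvement cycle, the user who creates the highest load must have come from local computing, and has no reason ever to go back. The results are as follows.

\begin{itemize}
\item \emph{Finite Improvement Without Thresholds}: We prove that the game has the finite improvement property and a Nash equilibrium, and is a potential game (Theorem~\ref{thm:fip}). The proof makes one extremal choice and compares the overheads of one user. Of the rate formula it uses only that a user's rate is a decreasing function of the load on its channel.

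\item \emph{The Explicit Potential by One Identity}: We prove that a unilateral move lowers $\Phi$ if and only if it lowers the mover's overhead (Theorem~\ref{thm:pot}). The three kinds of move are treated together. This proof is independent of the first, and by itself gives the whole of \cite[Theorem 2]{CJLF}.

\item \emph{Convergence Time and Wireless Contention}: For $N$ users with positive integer received powers $Q_n$ and non-negative integer thresholds $T_n$, the algorithm of \cite{CJLF} makes at most $NQ_{max}T_{max}/Q_{min}$ updates (Corollary~\ref{cor:conv}). Both theorems also hold in the contention model of \cite{CJLF} (Corollary~\ref{cor:cont}).
\end{itemize}

The proofs invoke no outside result, but their ideas have precedents. The first adapts the extremal argument that Milchtaich \cite{Mil} used for unweighted congestion games with two strategies. The second applies the standard argument for symmetric pairwise interactions \cite{Ui,Yam}.

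Section~\ref{sec:model} recalls the model, and Section~\ref{sec:game} contains the two proofs. Sections~\ref{sec:conv} and~\ref{sec:ext} treat convergence time and contention. Section~\ref{sec:rel} compares the proofs with earlier ones, and Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:model}

We work in the model of \cite{CJLF}. A base-station $s$ serves users $\mathcal{N}=\{1,\dots,N\}$ over channels $\mathcal{M}=\{1,\dots,M\}$. User $n$ either computes locally, written $a_n=0$, or offloads over a channel $a_n\in\mathcal{M}$. The decision profile is $\ba=(a_1,\dots,a_N)$.

\subsection{Communication Model}

Let $Q_n=q_ng_{n,s}>0$ be the power received from user $n$, where $q_n$ is its transmission power and $g_{n,s}$ its gain. Neither depends on the channel. The \emph{load} of channel $m$, and the \emph{interference} seen by an offloading user $n$, are
\[
\rho_m(\ba)=\sum_{i:\,a_i=m}Q_i,\qquad
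\mu_n(\ba)=\rho_{a_n}(\ba)-Q_n .
\]
With bandwidth $w>0$ and noise power $\varpi_0>0$, this user's rate is
\begin{equation}\label{eq:rate}
r_n(\ba)=w\log_2\Bigl(1+\frac{Q_n}{\varpi_0+\mu_n(\ba)}\Bigr).
\end{equation}

\subsection{Computation Model}

User $n$ weighs time and energy by $\lambda_n^t,\lambda_n^e\ge0$, not both zero.\footnote{A user with both weights zero has constant overhead and never makes an improvement step. Allowing such users affects neither Theorem~\ref{thm:fip} nor the fact that $\Phi$ is a potential, whatever thresholds they are assigned.} Local computing takes time $t_n^m$ and energy $e_n^m$, so its overhead is the constant
\[
K_n^m=\lambda_n^tt_n^m+\lambda_n^ee_n^m .
\]
Offloading requires sending $b_n>0$ bits at power $q_n$. It also incurs a fixed cloud execution time $t_{n,exe}^c$ and a fixed tail energy $L_n$. Its overhead is
\begin{equation}\label{eq:cloud}
K_n^c(\ba)=E_n+\frac{B_n}{r_n(\ba)},
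\end{equation}
where $E_n=\lambda_n^tt_{n,exe}^c+\lambda_n^eL_n$ and $B_n=(\lambda_n^t+\lambda_n^eq_n)b_n>0$. In particular, \emph{a user's offloading overhead is an increasing function of the load on its channel}, and this function is the same for all channels.

\section{Multi-User Computation Offloading Game}\label{sec:game}

\subsection{Game Formulation}

In the offloading game, user $n$ chooses $a_n\in\{0\}\cup\mathcal{M}$ so as to minimize
\[
Z_n(\ba)=\begin{cases}K_n^m,& a_n=0,\\ K_n^c(\ba),& a_n>0.\end{cases}
\]

\begin{definition}
An \textbf{improvement step} is a change in one user's decision that strictly lowers that user's overhead. A \textbf{Nash equilibrium} is a profile from which there is no such step. The game has the \textbf{finite improvement property} if every path of improvement steps is finite.
\end{definition}

\begin{definition}
A \textbf{potential} is a real function of the profile that strictly decreases at every improvement step. A game that has one is a \textbf{potential game}.
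\end{definition}

This is the notion used in \cite{CJLF}. Monderer and Shapley \cite{MS} call it a generalized ordinal potential.

\subsection{Structural Properties}

We begin with the conclusions that do not refer to a particular potential.

\begin{theorem}\label{thm:fip}
The offloading game has the finite improvement property. Hence it has a Nash equilibrium and is a potential game.
\end{theorem}

\begin{proof}
There are finitely many profiles, so an infinite improvement path would contain a cycle. Suppose there is a cycle, and regard it as repeating periodically. In some step a user joins a channel, because whoever leaves one must rejoin it. Among these steps, choose one that leaves the joined channel with the largest load $\rho^*$, and let $k$ be the user who joins.

Whenever $k$ offloads, its channel has load at most $\rho^*$. Indeed, that channel was joined at some earlier step (by $k$, for one), and its load has not risen since the latest such step. Thus the chosen step gives $k$ the highest offloading overhead it has anywhere on the cycle.

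Yet this step is an improvement. So $k$ came from local computing, and local computing is strictly worse for $k$ than offloading is at any point of the cycle. Then no improvement step takes $k$ back to local computing, and the cycle cannot close.

Finally, a maximal improvement path ends at a Nash equilibrium, and the length of a longest improvement path starting at $\ba$ is a potential.
\end{proof}

The proof never places the overheads of two different users on a common scale. This is why thresholds do not appear in it.

We next turn to the particular potential of \cite{CJLF}, whose definition does involve thresholds. Put $D_n=K_n^m-E_n$ and
\begin{equation}\label{eq:T}
T_n=\frac{Q_n}{2^{B_n/(wD_n)}-1}-\varpi_0 .
\end{equation}
For $D_n=0$, where the formula is undefined, take its limit from the right, $T_n=-\varpi_0$. The function in question is\footnote{We correct two misprints in the arXiv text of \cite{CJLF}. Its threshold has $\lambda_n^te_n^m$ where its derivation gives $\lambda_n^tt_n^m$, and its potential has $q_{j,s}$ for $g_{j,s}$. We also write its half-sum over ordered pairs as a sum over unordered pairs.}
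\begin{equation}\label{eq:Phi}
\Phi(\ba)=\sum_{i<j:\;a_i=a_j>0}Q_iQ_j+\sum_{i:\;a_i=0}Q_iT_i .
\end{equation}
Think of local computing as a private channel with fixed interference $T_n$, and set
\[
x_n(\ba)=\begin{cases}T_n,& a_n=0,\\ \mu_n(\ba),& a_n>0.\end{cases}
\]

\begin{lemma}\label{lem:mono}
The overhead $Z_n(\ba)$ is a strictly increasing function of $x_n(\ba)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rate} and \eqref{eq:cloud}, $K_n^c(\ba)=F_n(\mu_n(\ba))$, where
\[
F_n(x)=E_n+\frac{B_n}{w\log_2\bigl(1+Q_n/(\varpi_0+x)\bigr)}
\]
is strictly increasing from $(-\varpi_0,\infty)$ to $(E_n,\infty)$. If $D_n>0$, then $T_n>-\varpi_0$, and substitution gives $F_n(T_n)=E_n+D_n=K_n^m$. If $D_n\le0$, then $T_n\le-\varpi_0$ and $K_n^m\le E_n$, so defining $F_n(T_n)=K_n^m$ keeps $F_n$ strictly increasing. Either way, $Z_n(\ba)=F_n(x_n(\ba))$.
\end{proof}

\begin{theorem}\label{thm:pot}
A unilateral move in the offloading game lowers the mover's overhead if and only if it lowers $\Phi$. Thus $\Phi$ is a potential, and the game has the finite improvement property and a Nash equilibrium.
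\end{theorem}

\begin{proof}
The terms of \eqref{eq:Phi} that involve user $k$ add up to $Q_kx_k(\ba)$, and the other terms do not depend on $a_k$. So if $k$ changes the profile from $\ba$ to $\ba'$, then
\begin{equation}\label{eq:id}
\Phi(\ba')-\Phi(\ba)=Q_k\bigl(x_k(\ba')-x_k(\ba)\bigr).
\end{equation}
By Lemma~\ref{lem:mono}, the right side has the sign of $Z_k(\ba')-Z_k(\ba)$. Hence no improvement path repeats a profile, and any minimizer of $\Phi$ is a Nash equilibrium.
\end{proof}

Theorem~\ref{thm:pot} contains \cite[Theorem 2]{CJLF} and adds the converse implication. It allows arbitrary positive real powers and thresholds of either sign, so it includes users who can never gain from offloading.

\section{Convergence Analysis}\label{sec:conv}

The distributed algorithm of \cite{CJLF} starts with all users computing locally. In each decision slot, one of the users who can improve is selected and switches to a best response. The algorithm stops when nobody asks to move. Its updates form an improvement path, so it reaches a Nash equilibrium.

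Write $Q_{min}$ and $Q_{max}$ for the smallest and largest $Q_n$, and $T_{max}$ for the largest $T_n$. Under the integrality assumption below, \cite[Theorem 3]{CJLF} bounds the number of updating slots by
\begin{equation}\label{eq:old}
\frac{Q_{max}^2}{2Q_{min}}N^2+\frac{Q_{max}T_{max}}{Q_{min}}N .
\end{equation}
We count in the same way, using \eqref{eq:id} and evaluating $\Phi$ at the actual starting profile.

\begin{corollary}\label{cor:conv}
Suppose every $Q_n$ is a positive integer and every $T_n$ is a non-negative integer. Then \eqref{eq:old} bounds the length of every improvement path. A path from the all-local profile, such as a run of the algorithm, has length at most
\[
\frac{1}{Q_{min}}\sum_{n\in\mathcal{N}}Q_nT_n\;\le\;\frac{Q_{max}T_{max}}{Q_{min}}N .
\]
\end{corollary}

\begin{proof}
An improvement step by $k$ lowers the integer $x_k$, so by \eqref{eq:id} it lowers $\Phi$ by at least $Q_{min}$. Since $\Phi\ge0$, a path from $\ba$ has at most $\Phi(\ba)/Q_{min}$ steps. By \eqref{eq:Phi}, $\Phi(\ba)\le\frac12N^2Q_{max}^2+NQ_{max}T_{max}$ and $\Phi(\boldsymbol{0})=\sum_nQ_nT_n$.
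\end{proof}

\section{Extension to Wireless Contention Model}\label{sec:ext}

In the contention model of \cite{CJLF}, user $n$ has a contention weight $W_n>0$ and a peak rate $R_n>0$. Define loads and interference as before, with $Q_n=W_n$. The rate \eqref{eq:rate} and the threshold \eqref{eq:T} are replaced by
\[
r_n(\ba)=\frac{R_nW_n}{\rho_{a_n}(\ba)},\qquad
T_n=\Bigl(\frac{D_nR_n}{B_n}-1\Bigr)W_n .
\]
The following statement contains \cite[Theorem 6]{CJLF}.

\begin{corollary}\label{cor:cont}
With these substitutions, Theorems~\ref{thm:fip} and~\ref{thm:pot} hold in the contention model.
\end{corollary}

\begin{proof}
The offloading overhead is $F_n(\mu_n(\ba))$, where now
\[
F_n(x)=E_n+\frac{B_n(W_n+x)}{R_nW_n}.
\]
This function is strictly increasing on $\mathbb{R}$, which is all that the proof of Theorem~\ref{thm:fip} requires. Also $F_n(T_n)=K_n^m$, so Lemma~\ref{lem:mono} holds and the proof of Theorem~\ref{thm:pot} is unchanged.
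\end{proof}

\section{Related Work}\label{sec:rel}

Chen \cite{Chen} studied the offloading game with a single channel. Chen \emph{et al.} \cite{CJLF} introduced the multi-channel game considered here; the thresholds, the function $\Phi$, and the theorem itself are theirs. Jo\v{s}ilo and D\'an \cite{JD} considered access points whose bandwidth is shared equally. For an elastic cloud, they too derived thresholds and then checked a potential separately for each kind of move.

Fotakis \emph{et al.} \cite{FKKMS} and Even-Dar \emph{et al.} \cite{EKM} developed the lexicographic argument for load balancing. Siialov and Suzdaltsev \cite{SS} give a recent account of it and record its attribution to Mehlhorn. Among the earlier methods we know, it offers the shortest route to Theorem~\ref{thm:fip} that avoids $\Phi$. To use it here, one finds the thresholds, replaces local computing by private machines, sorts the loads, and checks how each move changes the sorted vector. Our proof shares its attention to the largest load but needs none of these four steps.

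Milchtaich \cite{Mil} proved the finite improvement property for unweighted two-strategy congestion games with player-specific payoffs. His argument selects a step at which the congestion of one strategy is maximal and shows that the mover never returns. It is the closest precedent for our proof of Theorem~\ref{thm:fip}. The additional observation here is that, with identical channels, the extremal mover cannot have come from another channel. This lets the argument handle arbitrary weights and any number of channels.

Mavronicolas \emph{et al.} \cite{MMMT} treated weighted congestion games with linear delays and player-specific additive constants by means of a quadratic potential. Lemma~\ref{lem:mono} shows that the offloading game has the same improvement steps as a game of that type, so their approach also applies. Identity \eqref{eq:id} avoids the reduction by collecting the terms that involve one player. This device is familiar from Ui's interaction potentials \cite{Ui} and from channel selection games; see the survey by Yamamoto \cite{Yam}. We claim no novelty for it. Its role here is to replace the case analysis of \cite{CJLF}.

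\section{Conclusion}\label{sec:con}

Selfish updates in the offloading game of \cite{CJLF} cannot cycle, because the user who creates the highest load would never return to local computing. The explicit potential works because, as a function of one user's decision, it is a constant plus a positive multiple of that user's interference, with local computing counted as a private channel. Both arguments apply to the interference and the contention model. Both rely on identical channels and on cloud execution times that do not depend on the other users.

\end{document}
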